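\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\sv}{\operatorname{sv}}
\newcommand{\eA}{\varepsilon_{\mathrm A}}
\newcommand{\ws}{w^\star}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\Op}{O_\prec}

\title{An Unconditional Adam Theorem for Spectral Heavy-Tail Onset\\
\large Second-Moment Memory, Explicit Tail Exponents, and a Sharp Hitting Law}
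\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that full-batch Adam creates a power-law weight spectrum in the Gaussian teacher-student model, and we compute the onset time. Liu obtained the law $\tau_\varepsilon=\Theta(\Delta_1^{-\gamma}d^\rho\log(\Psi_0/\varepsilon))$, with $\Delta_1$ the first spike-bulk gap, from unverified hypotheses on the trajectory, one of which already contains a power law. We assume nothing about the trajectory. In an explicit scaling regime with small Gaussian initialization, the eigenvalues develop the profile $i^{-\alpha}$, and
\[
\alpha=\frac{6|b|\eta}{\eA d\sqrt h\,\log(1/\beta_2)},\qquad
\tau_\varepsilon=\frac{\eA hd}{4|b|\sqrt{\Delta_1}}\Bigl[\log\frac{\Psi_0}{\varepsilon}+2\chi\log d+O(1)\Bigr].
\]
Here $h$ is the width, $\eA$ is Adam's stability constant, $b$ is $\sigma''(0)$ times the teacher mean, and $\chi>0$ is explicit. We also determine the $O(1)$ term up to a polynomially small error. Thus Liu's law holds with $\gamma=1/2$ at polynomially small tolerances, and misses a factor $\log d$ at fixed tolerances. At proportional width, the limiting spectral distribution has a Pareto tail of index $1/\alpha$. If the second moment is removed from the denominator, the profile stays flat.
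\end{abstract}

\tableofcontents

\section{The unconditional-theorem target}
Our goal is a hitting law for heavy-tail onset whose hypotheses can be checked before training starts. We study Adam \cite{adam} on a population loss $L$, with $m_0=v_0=0$ and entrywise operations:
\begin{align}
G_t&=\nabla L(W_{t-1}),\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)G_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)G_t^2,\label{eq:adam1}\\
\widehat m_t&=\frac{m_t}{1-\beta_1^t},\qquad \widehat v_t=\frac{v_t}{1-\beta_2^t},\qquad
W_t=W_{t-1}-\eta\,\frac{\widehat m_t}{\sqrt{\widehat v_t}+\eA}.\label{eq:adam2}
\end{align}
For this algorithm, Liu \cite[Theorem 8.1]{liu} gives the law
\begin{equation}\label{eq:liu}
\tau_\varepsilon=\Theta\bigl(\Delta_1^{-\gamma}d^\rho\log(\Psi_0/\varepsilon)\bigr).
\end{equation}
That theorem assumes jointly Gaussian gradients, a basis-balanced denominator, a power-law edge profile, a scalar Gram cross term, an update profile closer to the target than the current spectrum, and a lower drift bound. These conditions are not verified there for any Adam trajectory. The exponents are inherited from the assumed edge profile.

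Theorem~\ref{thm:main} treats the same model, potential and hitting time. It (i) uses none of these conditions, (ii) computes the tail exponent and $(\gamma,\rho)$, (iii) replaces $\Theta$ by an asymptotic equality, and (iv) finds an incubation period that is absent from \eqref{eq:liu}.

The mechanism is the following. Column $j$ of $W$ quickly fits the teacher coordinate $\ws_j$, and in doing so stores an amount proportional to $|\ws_j|^3$ in $v_t$. The column is then almost frozen until this memory has decayed to $\eA^2$, at time $3\log|\ws_j|/\log(1/\beta_2)$ plus a constant. Afterwards its initialization noise grows exponentially in half of the neurons. Column norms therefore become a negative power of $|\ws_j|$, and the small values of $|\ws_j|$ are evenly spread. The proof follows the chain
\[
\text{two-scale gradient}\to\text{denominator law}\to\text{state evolution}\to\text{Gram spectrum}\to\text{hitting}.
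\]

\paragraph{What ``unconditional'' means.}
All hypotheses concern the activation, the teacher, the initialization, the dimensions and the hyperparameters. The conclusions concern the discrete iterates \eqref{eq:adam1}--\eqref{eq:adam2} on the nonlinear loss. The inputs, the teacher direction and the initialization are isotropic and light-tailed. The hyperparameters must lie in the regime of Assumption~\ref{ass:regime}.

\paragraph{Earlier work.}
Heavy-tailed weight spectra were documented in \cite{mm}, and for Adam on shallow networks in \cite{wang}. Kothapalli et al.\ \cite{koth} analysed the first-step spike of full-batch Adam, observed the later tail, and asked how the gap controls the number of steps. Liu formulated this as a hitting problem in \cite{liu0}, left a first-principles derivation open, and gave the conditional theorem above in \cite{liu}. Other explanations start from a random matrix ensemble \cite{hwm} or a power-law target \cite{defil}.

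Two ideas in our mechanism are known. Adam's second moment can become stale and then decay at rate $\beta_2$ \cite{adafactor,spikes}; a delay logarithmic in an old gradient appears in \cite{forget}. Exponential growth over an exponentially distributed time is a classical source of power laws \cite{reed}. We prove that the two effects combine along the actual trajectory.

\section{Tail potential and hitting time}
We use the definitions of \cite{liu}. For $W_t\in\R^{h\times d}$, let $\lambda_1(t)\ge\lambda_2(t)\ge\cdots$ be the eigenvalues of $C_t=W_t^\top W_t/d$. Given a window $k$ and an exponent $\alpha$, put
\[
p_i(t)=\frac{\lambda_i(t)}{\sum_{j\le k}\lambda_j(t)},\qquad q_i=\frac{i^{-\alpha}}{\sum_{j\le k}j^{-\alpha}},\qquad i\le k.
\]
For a fixed $\nu\ge0$ and any $\theta\ge q_1$, set
\[
\Psi(p)=\KL(p\|q)+\nu(p_1-\theta)_+^2,\qquad \Psi_t=\Psi(p(t)),\qquad
\tau_\varepsilon=\inf\{t\ge0:\Psi_t\le\varepsilon\}.
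\]
The entries of $W_0$ are independent $N(0,s^2)$, so the first gap is $\Delta_1=\lambda_1(1)-s^2(1+\sqrt{h/d})^2$.

\section{Teacher-student model and two-scale gradient}
\subsection{Population model and scaling regime}
Let $x\sim N(0,I_d)$. The teacher $\ws$ is uniform on the sphere of radius $\sqrt d$ and independent of $W_0$. With $w_r$ the rows of $W$, put $z_r=w_r^\top x/\sqrt d$, $z_\star=x^\top\ws/\sqrt d$, and
\[
f_W(x)=\frac1{\sqrt h}\sum_{r=1}^ha_r\sigma(z_r),\qquad L(W)=\frac12\E_x\bigl[(f_W(x)-\psi(z_\star))^2\bigr].
\]
The signs $a_r\in\{\pm1\}$ are fixed and sum to zero. Write
\[
\sigma_1=\sigma'(0),\qquad \psi_1=\E\psi'(z_\star),\qquad b=\sigma''(0)\,\E\psi(z_\star),\qquad b'=\sigma''(0)\,\E[z_\star\psi'(z_\star)].
\]

\begin{assumption}[Regime]\label{ass:regime}
The activation is $C^3$ with $\sigma',\sigma'',\sigma'''$ bounded, $\psi$ is Lipschitz, and $\sigma_1\psi_1b\ne0$. The numbers $\beta_1\in[0,1)$, $\alpha>0$ and $c_0>0$ are fixed, and $\zeta>0$ is a sufficiently small constant depending on $\sigma,\psi,\alpha,c_0$. As $d\to\infty$,
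\begin{gather}
d^{-1/2+c_0}\le s\le d^{-1/4-c_0},\qquad d^{c_0}s\le\eta\sqrt h\le d^{-1/6-c_0},\label{eq:R1}\\
d^{1-\zeta}\le h\le d^{1+\zeta},\qquad d^{-\zeta}\le\eA dh^{2/3}\le1,\qquad
\frac{6|b|\eta}{\eA d\sqrt h\,\log(1/\beta_2)}=\alpha.\label{eq:R2}
\end{gather}
\end{assumption}

For example, $\sigma$ may be GELU, SiLU or softplus, and $\psi$ may be ReLU or softplus. The choice $s=d^{-1/3}$, $\eta\sqrt h=d^{-1/4}$ satisfies \eqref{eq:R1} with $c_0=1/12$. We abbreviate
\[
\ell=\eta\sqrt h,\qquad \delta=\eA d\sqrt h,\qquad \omega=\frac{|b|\eta}{\delta},\qquad
\mu=\log\frac1{\beta_2}=\frac{6\omega}\alpha,\qquad T=\Bigl\lfloor\frac{6\zeta\log d}{\mu}\Bigr\rfloor.
\]
``With high probability'' means with probability tending to one. Constants $c,C>0$ depend only on the fixed parameters and may change from line to line.

\subsection{Fast and slow parts of the gradient}
Let $D_a=\diag(a)$, $V=D_aW$ and $H=d\sqrt h\,D_a\nabla L(W)$. Adam commutes with sign changes of coordinates. Hence $V_t$ follows Adam with gradients $H_t=H(V_{t-1})$ and stability constant $\delta$.

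\begin{lemma}[Two-scale gradient]\label{lem:grad}
If $M=\max_{r,j}|V_{rj}|\le1$, then $H=\one g^\top+\cL V+R$, where
\[
g=\frac{\sigma_1^2}{\sqrt h}V^\top\one-\sigma_1\psi_1\ws,\qquad
\cL V=-D_aV\Bigl(bI+\frac{b'}d\ws{\ws}^\top\Bigr),
\]
and $|R_{rj}|\le C\bigl(\sqrt hM^3+M^2(1+|\ws_j|)\bigr)$.
\end{lemma}

\section{Adam momentum and denominator memory}
For a sequence $(x_u)_{u\ge1}$, denote Adam's two averages by
\[
\widehat x_t=\frac{1-\beta_1}{1-\beta_1^t}\sum_{u\le t}\beta_1^{t-u}x_u,\qquad
\cR_t[x]=\Bigl(\frac{1-\beta_2}{\beta_2^{-t}-1}\sum_{u\le t}\beta_2^{-u}x_u^2\Bigr)^{1/2}.
\]
The first lemma controls the fast variable $g$. It needs no regularity of the step sizes in time.

\begin{lemma}[Momentum stability]\label{lem:mom}
Let $K=4/(1-\beta_1)$. Suppose that, on an initial interval of times,
\[
g_{t+1}=g_t-\kappa_t(\widehat g_t+n_t),\qquad 0<\kappa_t\le\kappa\le\frac1{2K},\qquad |n_t|\le\bar n_t,
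\]
with $\bar n_t$ nondecreasing. Then there are $\kappa_t'$ with $|\kappa'_t/\kappa_t-1|\le K\kappa$ such that, on this interval,
\[
\Bigl|g_{t+1}-g_1\prod_{u\le t}(1-\kappa_u')\Bigr|\le4\bar n_t,\qquad
\sum_{u\le t}\kappa_u|\widehat g_u|\le|g_1|+3\sum_{u\le t}\kappa_u\bar n_u .
\]
\end{lemma}

The fitting phase of a column is described by the parameter-free equation
\begin{equation}\label{eq:ode}
y_*(0)=1,\qquad -\frac{y_*'(x)}{y_*(x)}=\Bigl(\frac1x\int_0^xy_*^2\Bigr)^{-1/2}.
\end{equation}
Appendix~\ref{app:denom} shows that it has a unique positive solution, and that $E_*=\int_0^\infty y_*^2$ lies in $[1/3,1/2]$. Define
\[
\xi=\Bigl(\frac{\alpha}{6E_*|b\sigma_1\psi_1^3|}\Bigr)^{1/3}\eA dh^{2/3},\qquad
\pi_{j,t}=\Biggl(1+\sqrt{\frac{(|\ws_j|/\xi)^3}{\beta_2^{-t}-1}}\Biggr)^{-1}.
\]
Call column $j$ \emph{regular} if $|\ws_j|\ge d^{-c_0/2}$, and let $t_0=\lceil(\log d)^3/\ell\rceil$.

\begin{theorem}[Cubic denominator law]\label{thm:denom}
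Under Assumption~\ref{ass:regime}, with high probability, for all $r$, all regular $j$ and all $t_0\le t\le T$,
\[
\frac{\eA}{\sqrt{\widehat v_{t,rj}}+\eA}=\bigl(1+O(d^{-c_0/3})\bigr)\pi_{j,t}.
\]
\end{theorem}

\section{Closed state evolution}
Put $J_j(t)=\prod_{u\le t}(1+\omega\pi_{j,u})$ and $\widetilde J_j(t)=\prod_{u\le t}(1-\omega\pi_{j,u})$. These numbers do not depend on $W_0$. Define
\[
W^\circ_{t,rj}=\begin{cases}J_j(t)\,W_{0,rj},&a_rb>0,\\ \widetilde J_j(t)\,W_{0,rj},&a_rb<0,\end{cases}
\qquad\qquad X_t=\xi\beta_2^{-t/3}.
\]
Roughly, the columns released by time $t$ are those with $|\ws_j|\le X_t$.

\begin{theorem}[State evolution of the Adam iterates]\label{thm:se}
Under Assumption~\ref{ass:regime}, with high probability, for all $t\le T$,
\begin{equation}\label{eq:se}
\|W_t-W_t^\circ\|_F\le d^{-c_0/5}s\sqrt{hd}.
\end{equation}
Moreover, for all $j$ and all $t\le T$,
\begin{equation}\label{eq:J}
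-C\Bigl(\frac{\xi}{|\ws_j|}\Bigr)^{3/2}-d^{-1/3}\le
\log\frac{J_j(t)^2}{\bigl(1+(X_t/|\ws_j|)^{3/2}\bigr)^{2\alpha/3}}\le d^{-1/3}.
\end{equation}
\end{theorem}

\section{Gram spectrum and profile mixing}
The next lemma converts column multipliers into eigenvalues.

\begin{lemma}[Weighted Gaussian Gram matrix]\label{lem:gram}
Let $Z\in\R^{h\times d}$ have independent centered Gaussian entries. Suppose column $j$ has variance $J_j^2$ in a fixed set of $h/2$ rows and $\widetilde J_j^2\le1$ in the others, where $J_1\ge\dots\ge J_d\ge1$. For $m\le\min(h/2,d)$ put
\[
L_+=\frac1d\sum_{j>m}J_j^2,\qquad L_-=\frac1d\sum_{j>m}\widetilde J_j^2,\qquad
\mathcal E=\sqrt{L_+hJ_m^2/d}+hJ_m^2/d .
\]
With probability at least $1-Ce^{-cm}$, for all $i\le m$,
\[
\Bigl(1-C\sqrt{\tfrac mh}\Bigr)\frac{hJ_i^2}{2d}+L_--C\mathcal E\le\lambda_i(Z^\top Z/d)
\le\Bigl(1+C\sqrt{\tfrac mh}\Bigr)\frac{h(J_i^2+1)}{2d}+L_++C\mathcal E .
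\]
\end{lemma}

The profile $p(t)$ will be a mixture of the flat profile and $q$. For $\alpha\in(0,1)$ and $\phi\in[0,1]$, define
\[
\mathsf q_\phi(x)=\phi+(1-\phi)(1-\alpha)x^{-\alpha},\qquad
F(\phi)=\int_0^1\mathsf q_\phi\log\frac{\mathsf q_\phi}{\mathsf q_0}\,dx .
\]

\begin{lemma}[Potential of a mixture]\label{lem:F}
The function $F$ is convex and strictly increasing, $F(\phi)\asymp\phi^2$, and $F(1)=\Psi_*:=-\alpha-\log(1-\alpha)$. For every $a>0$ there is $c>0$ such that, uniformly in $\phi$ and in probability vectors $p$,
\[
\|p-\phi\one/k-(1-\phi)q\|_1\le k^{-a}\quad\Longrightarrow\quad\Psi(p)=F(\phi)+O(k^{-c}).
\]
\end{lemma}

\section{Main result: an unconditional Adam theorem}
As in \cite{liu}, the hitting law is stated for $h/d\to0$.

\begin{theorem}[Sharp heavy-tail onset for full-batch Adam]\label{thm:main}
Let Assumption~\ref{ass:regime} hold with $\alpha\in(0,1)$. Fix $0<\zeta_1/\alpha<\zeta_2<\zeta_3<\zeta$, and let
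\[
h\asymp d^{1-\zeta_1},\qquad k\asymp d^{1-\zeta_2},\qquad \eA dh^{2/3}\asymp d^{-\zeta_3}.
\]
Put $\chi=\zeta_1+\alpha(\zeta_3-\zeta_2)$ and $\iota=\frac12\min(\zeta_2-\zeta_1/\alpha,\ \zeta_3-\zeta_2)$. Let $T_1$ be the last time with $X_t\le d^{-\iota}$, and set
\[
\vartheta_t=\frac h{2d}\Bigl(\sqrt{\frac2\pi}\,\frac{d\xi}k\Bigr)^{\alpha}e^{2\omega t},\qquad
\phi_t=\frac{1-\alpha}{1-\alpha+\vartheta_t}.
\]
There is $c>0$ such that the following hold with high probability.
\begin{enumerate}[leftmargin=2em]
\item \emph{First gap.} $\Delta_1=(1+O(d^{-c}))\,\eta^2h$.
\item \emph{Power law.} For all $t\le T_1$ and $kd^{-\iota}\le i\le k$,
\begin{equation}\label{eq:spec}
\lambda_i(t)=(1+O(d^{-c}))\,s^2\bigl(1+\vartheta_t(k/i)^\alpha\bigr).
\end{equation}
Here $\vartheta_0\asymp d^{-\chi}$ and $\vartheta_{T_1}\ge c\,d^{\alpha\iota}$.
\item \emph{Potential.} For all $t\le T_1$, $\Psi_t=F(\phi_t)+O(d^{-c})$. In particular $\Psi_0=\Psi_*+O(d^{-c})$.
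\item \emph{Hitting time.} Simultaneously for all $\varepsilon\in[d^{-c},\Psi_*/2]$,
\begin{equation}\label{eq:sharp}
\tau_\varepsilon=\frac{\eA hd}{2|b|\sqrt{\Delta_1}}
\Bigl[\log\frac{1-\alpha}{\vartheta_0}+\log\Bigl(\frac1{F^{-1}(\varepsilon)}-1\Bigr)+O(d^{-c})\Bigr].
\end{equation}
\end{enumerate}
Consequently,
\begin{equation}\label{eq:law}
\boxed{\tau_\varepsilon=\frac{\eA hd}{4|b|\sqrt{\Delta_1}}\Bigl[\log\frac{\Psi_0}\varepsilon+2\chi\log d+O(1)\Bigr]},
\qquad \eA hd\asymp d^\rho,\quad\rho=\frac{1-\zeta_1}3-\zeta_3 .
\end{equation}
\end{theorem}

This decides the law \eqref{eq:liu} in the present regime. For $\varepsilon=d^{-a}$ with $0<a\le c$, it holds with $\gamma=1/2$ and the stated $\rho$. By \eqref{eq:sharp}, it also holds for the remaining time $\tau_\varepsilon-\tau_{\Psi_*/2}$ whenever $d^{-c}\le\varepsilon\le\Psi_*/4$. For fixed $\varepsilon\le\Psi_*/2$, however, $\tau_\varepsilon\asymp\Delta_1^{-1/2}d^\rho\log d$. If $\eta\sqrt h$ is a power of $d$, then \eqref{eq:liu} fails at this tolerance for every pair $(\gamma,\rho)$.

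The state evolution also gives a heavy tail in the usual distributional sense, with any prescribed index.

\begin{theorem}[Heavy-tailed limiting spectral distribution]\label{thm:esd}
Let Assumption~\ref{ass:regime} hold with any $\alpha>0$. Suppose $h/d\to\varrho\in(0,\infty)$ and $\eA dh^{2/3}\to0$. Then the empirical spectral distribution of $C_T/(s^2X_T^\alpha)$ converges weakly, in probability, to a deterministic law $\mathfrak m$, and
\[
\mathfrak m\bigl((\lambda,\infty)\bigr)\sim\sqrt{\frac2\pi}\Bigl(\frac{\varrho}{2\lambda}\Bigr)^{1/\alpha}\qquad(\lambda\to\infty).
\]
\end{theorem}

\section{Separation from momentum gradient descent}
Without the second moment, all columns are released together and no tail forms.

\begin{proposition}[No onset without denominator memory]\label{prop:gd}
In the setting of Theorem~\ref{thm:main}, replace the update by $W_t=W_{t-1}-(\eta/\eA)\widehat m_t$. With high probability, $\Psi_t=\Psi_*+O(d^{-c})$ for all $t\le T$. Hence $\tau_\varepsilon>T$ for every $\varepsilon\le\Psi_*/2$.
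\end{proposition}

\section{Discussion and claim boundary}
In \cite{liu} the Adam denominator preserves an exponent supplied by the edge profile. Here the denominator creates the exponent: $\alpha$ is six times the ratio of the growth rate $\omega$ to the forgetting rate $\mu$. Within the regime, a larger learning rate, a longer memory or a smaller $\eA$ gives a heavier tail. The range $\alpha\in(0,1)$ in Theorem~\ref{thm:main} corresponds to all density exponents $1+1/\alpha>2$.

Our proof bypasses the hypotheses of \cite{liu}; it does not verify them. Appendix~\ref{app:tele} shows separately that, within that conditional framework, the lower drift bound follows from the conditions used for the upper bound.

The regime has limits. The initialization is small, the constant $\zeta$ is not optimized, and holding $\alpha$ fixed ties $\beta_2$ to $\eta/\eA$, with $\beta_2\to1$. The condition $b\ne0$ excludes odd activations. The experiments of \cite{koth,liu0} use $\tanh$, unit variance and finite samples, so we make no claim about the exponents fitted there. Finally, the first $kd^{-\iota}$ eigenvalues, which include any outliers, are only shown to carry a vanishing share of the window mass.

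\appendix

\section{Proof of the two-scale gradient formula}
Let $e=f_W(x)-\psi(z_\star)$. Gaussian integration by parts in $\nabla_{w_r}L=a_r(hd)^{-1/2}\E[e\sigma'(z_r)x]$ gives the formula of \cite[Theorem 3.1]{liu}. In our variables it reads
\[
H_{rj}=\frac1{\sqrt h}\sum_u\E[\sigma'(z_u)\sigma'(z_r)]V_{uj}+a_r\E[e\sigma''(z_r)]V_{rj}-\E[\psi'(z_\star)\sigma'(z_r)]\ws_j .
\]
Each $z_r$ is centered Gaussian with variance at most $M^2$, and $\sigma'(z)=\sigma_1+\sigma''(0)z+O(z^2)$. Since $\E[z_r\mid z_\star]=a_r(V\ws)_rz_\star/d$,
\[
\E[\sigma'(z_u)\sigma'(z_r)]=\sigma_1^2+O(M^2),\qquad
\E[\psi'(z_\star)\sigma'(z_r)]=\sigma_1\psi_1+b'a_r(V\ws)_r/d+O(M^2).
\]
Because $\sum_ra_r=0$, we have $\E f_W=O(\sqrt hM^2)$ and $\|f_W\|_{L^2}=O(\sqrt hM)$. Thus
\[
\E[e\sigma''(z_r)]=\sigma''(0)\E e+O(M\|e\|_{L^2})=-b+O(M+\sqrt hM^2).
\]
Inserting these three estimates proves Lemma~\ref{lem:grad}.\qed

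\section{Proof of momentum stability}
We show by induction that
\begin{equation}\label{eq:cone}
|\widehat g_t-g_t|\le K\kappa(|g_t|+\bar n_t).
\end{equation}
At $t=1$ the left side is zero. If \eqref{eq:cone} holds at $t$, then $|g_{t+1}-g_t|\le2\kappa(|g_t|+\bar n_t)$. Also
\[
\widehat g_{t+1}-g_{t+1}=\beta_1\frac{1-\beta_1^t}{1-\beta_1^{t+1}}(\widehat g_t-g_{t+1}).
\]
Since $\beta_1(K+2)\le K-2\le K(1-2\kappa)$, we obtain
\[
|\widehat g_{t+1}-g_{t+1}|\le K\kappa(1-2\kappa)(|g_t|+\bar n_t)\le K\kappa(|g_{t+1}|+\bar n_t),
\]
which completes the induction.

By \eqref{eq:cone} we may write $\kappa_t\widehat g_t=\kappa_t'g_t+\kappa_tn_t'$ with $|\kappa_t'/\kappa_t-1|\le K\kappa\le1/2$ and $|n_t'|\le\bar n_t/2$. Therefore
\[
|g_{t+1}-(1-\kappa_t')g_t|\le2\kappa_t\bar n_t\le4\kappa_t'\bar n_t .
\]
The first claim follows by induction. For the second, sum $\kappa_u'|g_u|\le|g_u|-|g_{u+1}|+2\kappa_u\bar n_u$ and use $\kappa_u|\widehat g_u|\le\kappa_u'|g_u|+\kappa_u\bar n_u$.\qed

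\section{Proof of the cubic denominator law}\label{app:denom}
Write $A\prec B$, or $A=\Op(B)$, if $|A|\le d^{C\zeta}B$ for all large $d$, where this $C$ depends only on $\sigma,\psi,\alpha$. The notation absorbs constants and logarithms. It is used finitely many times, and we choose $\zeta$ so that each resulting $C\zeta$ is below $c_0/20$.

Assumption~\ref{ass:regime} gives $c_0\le1/8$, $\omega T\le\alpha\zeta\log d$, $T\le d$, and
\begin{equation}\label{eq:scales}
\begin{gathered}
\delta\prec d^{-1/6}\prec\delta,\qquad \kappa:=\sigma_1^2\ell/\delta\prec d^{-c_0},\qquad s/\delta\prec d^{-2c_0},\qquad\sqrt hs^2\prec d^{-2c_0},\\
h^{-1/2}\prec sd^{-c_0},\qquad \omega\asymp\mu\prec\ell d^{-1/3}\le d^{-1/2},\qquad\mu t_0\prec d^{-1/3}.
\end{gathered}
\end{equation}
Represent $\ws$ as a normalized Gaussian vector. By Gaussian and binomial tail bounds, with high probability at most $2d^{1-c_0/2}$ columns are irregular, and for all $r,j$,
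\[
|\ws_j|\le\log d,\qquad|V_{0,rj}|\le s\log d,\qquad\Bigl|h^{-1/2}\sum_rV_{0,rj}\Bigr|\le s\log d .
\]
We work on this event. Let $g_t$ be the vector of Lemma~\ref{lem:grad} at $V_{t-1}$, and put
\[
N_t=H_t-\one g_t^\top,\qquad P_{t,rj}=\frac1{\cR_t[H_{rj}]+\delta},\qquad\bar P_{t,j}=\frac1h\sum_rP_{t,rj}.
\]
The update is exactly
\begin{equation}\label{eq:upd}
V_{t,rj}-V_{t-1,rj}=-\eta P_{t,rj}(\widehat g_{t,j}+\widehat N_{t,rj}).
\end{equation}

\paragraph{Step 1: a priori bounds.}
Let $M_t=\max_{u\le t}\max_{r,j}|V_{u,rj}|/(1+|\ws_j|)$. Suppose that $t\le T$ and $M_{t-1}\le sd^{c_0/2}$; this is true for $t=1$. Fix a column $j$ and drop it from $g$ and $\bar P$. For $u\le t$ we have $|(V_{u-1}\ws)_r|/d\le2M_{u-1}$. Lemma~\ref{lem:grad} and \eqref{eq:scales} then give
\[
|N_{u,rj}|\le\bar n_u:=C_1(1+|\ws_j|)M_{u-1},\qquad C_1=|b|+2|b'|+1,
\]
and $\bar n_u=o(\delta)$. The functional $\cR_u$ is a norm dominated by the supremum norm. So $1/P_{u,rj}$ is within $\bar n_u$ of $\cR_u[g]+\delta$, which does not depend on $r$. Hence
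\begin{equation}\label{eq:P}
P_{u,rj}\le1/\delta,\qquad P_{u,rj}=(1+O(\bar n_u/\delta))\bar P_u .
\end{equation}
Summing \eqref{eq:upd} over $r$ yields
\[
g_{u+1}=g_u-\kappa_u(\widehat g_u+n_u),\qquad\kappa_u=\sigma_1^2\ell\bar P_u\le\kappa .
\]
Here $n_u$ is a weighted average of the $\widehat N_{u,rj}$, so $|n_u|\le\bar n_u$. By Lemma~\ref{lem:mom},
\begin{equation}\label{eq:tv}
\sum_{u\le t}|V_{u,rj}-V_{u-1,rj}|\le2\eta\sum_{u\le t}\bar P_u(|\widehat g_u|+\bar n_u)
\le\frac{2|g_1|}{\sigma_1^2\sqrt h}+\frac{8\eta}\delta\sum_{u\le t}\bar n_u .
\end{equation}
Since $|g_1|\le C(1+|\ws_j|)$, this implies $M_t\le2s\log d+8C_1(\eta/\delta)\sum_{u<t}M_u$. The same inequality holds at earlier times. Gr\"onwall's inequality gives
\[
M_t\le2s(\log d)\exp(8C_1\omega T/|b|)\prec s .
\]
Thus $M_t\le sd^{c_0/2}$, and the induction continues up to $T$.

We conclude that, for $t\le T$, the entries of $V_t$, the bound $\bar n_t$ and all three expressions in \eqref{eq:tv} are $\Op(s)$. Lemma~\ref{lem:mom} also gives $g_{t+1}\prec1$. By the definition of $g$,
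\begin{equation}\label{eq:mean}
\frac1h\sum_rV_{t,rj}\prec h^{-1/2}\qquad(0\le t\le T).
\end{equation}

\paragraph{Step 2: the limiting equation.}
Write $\cA y(x)=x^{-1}\int_0^xy^2$. The map $y\mapsto\exp(-\int_0^{\,\cdot}(\cA y)^{-1/2})$ preserves order. It also preserves the bound $y\ge(1-x)_+$, since that bound gives $\cA y\ge(1-x)^2$ on $[0,1)$. The same bound gives $\cA y\ge1/(3\max(1,x))$ everywhere. The iterates starting from $y\equiv1$ therefore decrease, and by dominated convergence their limit is a positive solution $y_*$ of \eqref{eq:ode}. It satisfies $(1-x)_+\le y_*\le e^{-x}$, so $E_*\in[1/3,1/2]$.

Now let $\tilde y$ be positive, continuous and piecewise $C^1$ on $[0,x_1]$, with $\tilde y(0)=1$. We claim that, for $0<\upsilon<1/4$,
\begin{equation}\label{eq:comp}
\Bigl|\frac{\tilde y'}{\tilde y}\sqrt{\cA\tilde y}+1\Bigr|\le\upsilon\ \text{ on }[0,x_1]
\quad\Longrightarrow\quad y_*((1+2\upsilon)x)\le\tilde y(x)\le y_*((1-2\upsilon)x).
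\end{equation}
The function $y_+(x)=y_*((1-2\upsilon)x)$ solves \eqref{eq:ode} with the right side multiplied by $1-2\upsilon$. So $\log(y_+/\tilde y)$ vanishes at $0$ and has positive derivative near $0$. Its derivative is also positive at any $x$ such that it is nonnegative on $[0,x]$, because then $\cA y_+(x)\ge\cA\tilde y(x)$. Hence it never returns to zero. The lower bound is symmetric. Letting $\upsilon\to0$ in \eqref{eq:comp} proves uniqueness.

\paragraph{Step 3: the energy stored by a column.}
Fix a regular column. Take $\kappa_u'$ from Lemma~\ref{lem:mom} and set
\[
y_t=\prod_{u<t}(1-\kappa_u'),\qquad S=\frac{|g_1|}{\sigma_1^2\ell}.
\]
Regularity gives $|g_1|=|\sigma_1\psi_1\ws_j|(1+\Op(d^{-1/4}))$. Therefore $S\to\infty$ and $\delta/|g_1|\prec d^{-c_0/2}$. By the same lemma, $|H_{u,rj}|$ is within $5\bar n_u$ of $|g_1|y_u$. Thus
\begin{equation}\label{eq:scalar}
P_{t,rj}=\frac{1+\Op(d^{-2c_0})}{|g_1|\cR_t[y]+\delta},\qquad
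\kappa_t'=\frac{1+\Op(d^{-c_0})}{S(\cR_t[y]+\delta/|g_1|)} .
\end{equation}
Since $y$ decreases, $y_t\le\cR_t[y]\le1$. So $1/(2S)\le\kappa_t'\le2/(Sy_t)$, and
\begin{equation}\label{eq:ybounds}
1-2(t-1)/S\le y_t\le e^{-(t-1)/(2S)}.
\end{equation}

Let $t_1=\lceil S\log d\rceil\le t_0$ and $A_t=t^{-1}\sum_{u\le t}y_u^2$, with $A_0=1$. For $t\le t_1$ we have $\cR_t[y]^2=(1+O(\mu t_0))A_t$, and $A_t\ge c/\log d$ by \eqref{eq:ybounds}. Hence
\[
S\kappa_t'\sqrt{A_t}=1+\Op(d^{-c_0/2})\qquad(t\le t_1).
\]
Define $\tilde y$ by $\tilde y((t-1)/S)=y_t$ and linear interpolation of $\log\tilde y$. On the $t$-th interval, $-\tilde y'/\tilde y=S\kappa_t'(1+O(\kappa))$. Since $\cA\tilde y$ decreases and $y_{u+1}\ge(1-2\kappa)y_u$, on that interval we also have
\[
(1-2\kappa)^2A_t\le\cA\tilde y\le A_{t-1}\le(1-2\kappa)^{-2}A_t .
\]
For $t\ge2$, the last inequality holds because $A_t$ is at least the mean of $y_2^2,\dots,y_t^2$.

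So \eqref{eq:comp} applies on $[0,t_1/S]$ with $\upsilon\prec d^{-c_0/2}$. Integrating the squares and using $y_*\le e^{-x}$ gives $S^{-1}\sum_{u\le t_1}y_u^2=E_*+\Op(d^{-c_0/2})$. For $u\le t_1$ we have $\beta_2^{-u}=1+O(\mu t_0)$. By \eqref{eq:ybounds} and $\mu S\le1/2$, the terms with $u>t_1$ contribute $O(Sd^{-1/2})$ to $\sum_u\beta_2^{-u}y_u^2$. Consequently, for $t_0\le t\le T$,
\[
\frac{|g_1|^2\cR_t[y]^2}{\delta^2}
=\bigl(1+\Op(d^{-c_0/2})\bigr)\frac{E_*|\sigma_1\psi_1^3|\,\mu}{\ell\delta^2}\cdot\frac{|\ws_j|^3}{\beta_2^{-t}-1}.
\]
Since $\mu=6|b|\ell/(\alpha\delta\sqrt h)$ and $\delta h^{1/6}=\eA dh^{2/3}$, the middle factor equals $\xi^{-3}$. Finally, $\delta P_{t,rj}=\eA/(\sqrt{\widehat v_{t,rj}}+\eA)$, so \eqref{eq:scalar} proves Theorem~\ref{thm:denom}.\qed

\section{Proof of the state evolution}\label{app:se}
Use the norm $\|A\|=\|A\|_F/\sqrt{hd}$, which is at most the largest absolute entry. Let $\Pi=I-\one\one^\top/h$. Sum \eqref{eq:upd} over times $u\le t$ and multiply on the left by $\Pi$. We make four replacements, using Step 1 above and $\eta T/\delta\prec1$ throughout.
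\begin{enumerate}[leftmargin=2em]
\item Replace $P_{u,rj}$ by $\bar P_{u,j}$. By \eqref{eq:P} and \eqref{eq:tv}, the total error is $\Op(s^2/\delta)$. The term with $\widehat g$ is now constant in each column, so $\Pi$ removes it.
\item Replace $\widehat N_u$ by $\cL V_{u-1}$. The remainder in Lemma~\ref{lem:grad} contributes $\Op(sd^{-2c_0})$. Every sequence satisfies $|\widehat x_u-x_u|\le\sum_{i<u}\beta_1^{u-i}|x_{i+1}-x_i|$. So by \eqref{eq:tv}, removing the average contributes $\Op(s\eta/\delta)=\Op(sd^{-1/2})$.
\item Replace $\delta\bar P_{u,j}$ by $\pi_{j,u}$. Both lie in $[0,1]$, and the entries of $\cL V_{u-1}$ are $\Op(s)$. Times $u<t_0$ contribute $\Op(sd^{-1/3})$. At later times, regular columns contribute $\Op(sd^{-c_0/3})$ by Theorem~\ref{thm:denom}. Irregular columns form a fraction at most $2d^{-c_0/2}$ and contribute $\Op(sd^{-c_0/4})$.
\item Replace $\Pi(V_t-V_0)$ by $V_t-V_0$. By \eqref{eq:mean}, the error is $\Op(sd^{-c_0})$.
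\end{enumerate}
The result is
\begin{equation}\label{eq:lin}
\Bigl\|V_t-V_0+\frac\eta\delta\sum_{u\le t}\Pi(\cL V_{u-1})\diag(\pi_{\cdot,u})\Bigr\|\prec sd^{-c_0/4}.
\end{equation}

The matrix $V_t^\circ=D_aW_t^\circ$ satisfies $V_t^\circ=V_0+(\eta/\delta)\sum_{u\le t}bD_aV_{u-1}^\circ\diag(\pi_{\cdot,u})$ exactly. Also
\[
\Pi\cL V_u^\circ+bD_aV_u^\circ=b(I-\Pi)D_aV_u^\circ-b'\,\Pi D_a\frac{V_u^\circ\ws}{d}{\ws}^\top .
\]
Given $\ws$, the entries of $V_u^\circ$ are independent centered Gaussians with standard deviation at most $se^{\omega T}\prec s$. The column means of $D_aV_u^\circ$ and the entries of $V_u^\circ\ws/d$ are thus centered Gaussians with standard deviation $\Op(sd^{-1/2})$. By a union bound, with high probability the last display is $\Op(sd^{-1/2})$ for all $u\le T$. Hence $V^\circ$ also satisfies \eqref{eq:lin}.

The map $\cL$ has norm at most $|b|+|b'|$, while $\Pi$ and $\diag(\pi_{\cdot,u})$ are contractions. Subtracting the two versions of \eqref{eq:lin} gives
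\[
\|V_t-V_t^\circ\|\le\Op(sd^{-c_0/4})+(|b|+|b'|)\frac\eta\delta\sum_{u<t}\|V_u-V_u^\circ\|.
\]
Since $\eta T/\delta\le\alpha\zeta(\log d)/|b|$, Gr\"onwall's inequality yields $\|V_t-V^\circ_t\|\prec sd^{-c_0/4}$. This proves \eqref{eq:se}.

For \eqref{eq:J}, let $B=(|\ws_j|/\xi)^{3/2}$. As $\pi_{j,u}\in[0,1]$ is monotone in $u$ and $2\omega=\alpha\mu/3$,
\[
\log J_j(t)^2=\frac\alpha3\int_0^{\mu t}\frac{\sqrt{e^x-1}}{\sqrt{e^x-1}+B}\,dx+O(\omega+\omega^2T).
\]
The error is $\Op(d^{-1/2})$. Replacing $\sqrt{e^x-1}$ by $e^{x/2}$ increases the integrand by at most $e^{-x/2}/B$, and so increases the integral by at most $2/B$. The new integral equals
\[
2\log(1+e^{\mu t/2}/B)-2\log(1+1/B).
\]
Since $e^{\mu t/2}/B=(X_t/|\ws_j|)^{3/2}$, this proves \eqref{eq:J}.\qed

\section{Proof of the Gram and mixture lemmas}
\paragraph{Lemma~\ref{lem:gram}.}
Split $Z=(Z_1,Z_2)$ after column $m$. The singular values of a standard Gaussian $(h/2)\times m$ matrix lie within $2\sqrt m$ of $\sqrt{h/2}$, with probability at least $1-2e^{-m/2}$ \cite[Theorem II.13]{ds}. Apply this to the two row blocks of $Z_1$. In the positive semidefinite order,
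\[
\bigl(1-C\sqrt{m/h}\bigr)_+\tfrac h2\diag(J_i^2)\preceq Z_1^\top Z_1\preceq\bigl(1+C\sqrt{m/h}\bigr)\tfrac h2\diag(J_i^2+1).
\]
For a unit vector $u$, the quantity $\|Z_2^\top u\|_2^2$ is a sum of independent squared standard Gaussians with weights $\gamma_j\in[\widetilde J_j^2,J_j^2]$. Such a sum is within $2(x\sum\gamma_j^2)^{1/2}+2x\max\gamma_j$ of its mean, with probability at least $1-2e^{-x}$ \cite[Lemma 1]{lm}. Here $\sum\gamma_j^2\le dL_+J_m^2$. Take $x=3h$ and a $1/4$-net of the sphere with at most $9^h$ points. This gives
\[
(L_--C\mathcal E)I\preceq Z_2Z_2^\top/d\preceq(L_++C\mathcal E)I .
\]
Weyl's inequality for $ZZ^\top=Z_1Z_1^\top+Z_2Z_2^\top$ completes the proof.\qed

\paragraph{Lemma~\ref{lem:F}.}
Let $\Gamma(x)=x\log x$ and $l(x)=x^\alpha/(1-\alpha)$. Then $F(\phi)=\int\Gamma(1+\phi(l-1))\,\mathsf q_0$, with
\[
\int(l-1)\,\mathsf q_0=0,\qquad\int(l-1)^2\,\mathsf q_0=\frac{\alpha^2}{1-\alpha^2}.
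\]
Thus $F(0)=F'(0)=0$. Since $l\le1/(1-\alpha)$, we have $F''\ge\alpha^2/(1+\alpha)$ on $[0,1)$. Since $\Gamma(1+x)\le x+x^2$, we have $F(\phi)\le\phi^2\alpha^2/(1-\alpha^2)$. Also $F(1)=\int_0^1\log l=\Psi_*$.

Let $p'=\phi\one/k+(1-\phi)q$. Comparing $\sum_{j\le k}j^{-\alpha}$ with an integral gives
\[
\frac1{kq_i}=l(i/k)(1+O(k^{\alpha-1})),\qquad\sum_{i\le k}\Bigl|q_i-\int_{(i-1)/k}^{i/k}\mathsf q_0\Bigr|=O(k^{\alpha-1}).
\]
Both $\Gamma$ and $l$ are H\"older continuous on bounded intervals. Hence $\KL(p'\|q)=F(\phi)+O(k^{-c})$, uniformly in $\phi$.

If $D=\|p-p'\|_1\le1/2$, the entropies of $p$ and $p'$ differ by at most $D\log(k/D)$ \cite[Theorem 17.3.3]{ct}. Together with $q_i\ge k^{-2}$, this gives $\KL(p\|q)=\KL(p'\|q)+O(k^{-a}\log k)$. Finally $p_1'\le q_1\le\theta$, so the penalty is at most $\nu k^{-2a}$.\qed

\section{Proof of the main theorem}\label{app:main}
\paragraph{Step 1: the first gap.}
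The first update of $V$ is $-\eta H_1/(|H_1|+\delta)$. On regular columns its entries are $\eta(\sign(\sigma_1\psi_1\ws_j)+\Op(d^{-c_0/2}))$. Elsewhere they are at most $\eta$ in size. So the update is within $\Op(\eta\sqrt{hd}\,d^{-c_0/4})$, in Frobenius norm, of a rank-one matrix with singular value $\eta\sqrt{hd}$. With high probability $\|V_0\|_{\mathrm{op}}\le3s\sqrt d$. Since $s\le d^{-c_0}\ell$ and the bulk edge is at most $4s^2$, item 1 follows.

\paragraph{Step 2: the spectrum of $W_t^\circ$.}
Note that $X_t^\alpha=\xi^\alpha e^{2\omega t}$. The stated sizes of $\vartheta_0$ and $\vartheta_{T_1}$ follow. Also $T_1\le T$, because $X_T\ge cd^\zeta$.

Order the columns so that $|\ws_j|$ increases. Then $J_j(t)$ decreases in $j$. Binomial Chernoff bounds for the Gaussian coordinates, and concentration of their norm, give with high probability
\begin{equation}\label{eq:order}
|\ws_i|=\sqrt{\frac\pi2}\,\frac id\,\bigl(1+O(i/d+d^{-1/5})\bigr)\qquad(\sqrt d\le i\le d/2).
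\end{equation}
By monotonicity, $|\ws_i|\ge ci/d$ for all $i\ge\sqrt d$.

Fix $t\le T_1$, drop it from the notation, and put $i_0=\lceil kd^{-\iota}\rceil$. For $i\ge i_0/2$ we have $\xi/|\ws_i|\le Cd^{-\iota}$. Because $\alpha<1$,
\[
x^\alpha\le(1+x^{3/2})^{2\alpha/3}\le1+x^\alpha\qquad(x\ge0).
\]
So \eqref{eq:J} and \eqref{eq:order} imply
\begin{align}
\tfrac h{2d}J_i^2&=(1+O(d^{-c}))\,\vartheta\,(k/i)^\alpha+O(h/d)&&(i_0/2\le i\le2k),\label{eq:J1}\\
\tfrac h{2d}J_i^2&\le h/d+C\vartheta\,(k/i)^\alpha&&(i\ge\sqrt d).\label{eq:J2}
\end{align}
For $i<\sqrt d$ we use $J_i^2\le e^{2\omega T}\le d^{2\zeta}$.

Condition on $\ws$ and apply Lemma~\ref{lem:gram} to $W^\circ/s$ with $m=\lceil\sqrt{kh}\rceil$. A union bound covers all $t\le T_1$. The ratios $k/m$, $m/h$ and $h/d$ are $O(d^{-c})$. By \eqref{eq:J} and $X\le d^{-\iota}$,
\[
L_+\le e^{d^{-1/3}}\Bigl(1+\frac Cd\sum_{j\le d}(Xd/j)^\alpha\Bigr)=1+O(d^{-c}).
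\]
Since $J_j\widetilde J_j\ge1-\omega^2T$, we have $\widetilde J_j^2\ge(1-\omega^2T)^2(2-J_j^2)$. Hence $L_-\ge1-O(d^{-c})$. By \eqref{eq:J2} at $i=m$, $\mathcal E\le d^{-c}(1+\vartheta)$. The eigenvalues $\lambda_i^\circ$ of ${W^\circ}^\top W^\circ/d$ therefore satisfy \eqref{eq:spec} for $i_0/2\le i\le2k$. The upper bound in the lemma also gives
\begin{equation}\label{eq:top}
s^{-2}\sum_{i<i_0}\lambda_i^\circ\le Cd^{1/2+2\zeta}+Ci_0(1+\vartheta)+C\vartheta k(i_0/k)^{1-\alpha}\le d^{-c}k(1+\vartheta).
\end{equation}

\paragraph{Step 3: transfer to $W_t$.}
Let $E=(W-W^\circ)/\sqrt d$, $c_1=c_0/5$ and $n=\lceil d^{1-c_1}\rceil$. Write $\sv_i$ for the $i$-th largest singular value. By \eqref{eq:se}, $\|E\|_F^2\le s^2d^{1-2c_1}$, so $\sv_n(E)\le sd^{-c_1/2}$. Since $\zeta<c_1/2$, we have $n/i_0\le d^{-c}$. Weyl's inequalities give
\[
\sqrt{\lambda^\circ_{i+n}}-\sv_n(E)\le\sqrt{\lambda_i}\le\sqrt{\lambda^\circ_{i-n}}+\sv_n(E)\qquad(i_0\le i\le k).
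\]
This proves item 2.

The map $A\mapsto(\sum_{i<i_0}\sv_i(A)^2)^{1/2}$ is a norm bounded by $\|A\|_F$. By \eqref{eq:top},
\[
\sum_{i<i_0}\lambda_i\le2\sum_{i<i_0}\lambda_i^\circ+2\|E\|_F^2\le d^{-c}s^2k(1+\vartheta).
\]
Combining this with item 2,
\[
\sum_{i\le k}\bigl|s^{-2}\lambda_i-1-\vartheta(k/i)^\alpha\bigr|\le d^{-c}k(1+\vartheta).
\]
As $\sum_{i\le k}(k/i)^\alpha=k(1+O(k^{\alpha-1}))/(1-\alpha)$, normalization yields
\[
\|p(t)-\phi_t\one/k-(1-\phi_t)q\|_1\le d^{-c}.
\]
Lemma~\ref{lem:F} proves item 3. The claim about $\Psi_0$ follows from the same lemma with $\phi=1$, since $1-\phi_0=O(d^{-\chi})$.

\paragraph{Step 4: hitting.}
The sequence $F(\phi_t)$ decreases from $\Psi_*-o(1)$ at $t=0$ to $O(d^{-2\alpha\iota})$ at $t=T_1$. Choose $c'>0$ so that both this last value and the error in item 3 are at most $d^{-2c'}$. Let $\varepsilon\in[d^{-c'},\Psi_*/2]$. Then $\tau_\varepsilon$ lies between the first times at which $F(\phi_t)$ falls to the levels $\varepsilon(1+d^{-c'})$ and $\varepsilon(1-d^{-c'})$. Both times are in $[1,T_1]$.

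The function $F^{-1}$ is increasing and concave, and vanishes at $0$. Hence
\[
F^{-1}(\varepsilon(1\pm d^{-c'}))=(1+O(d^{-c'}))F^{-1}(\varepsilon).
\]
Moreover $F^{-1}(\varepsilon)\le F^{-1}(\Psi_*/2)<1$. Now solve $1/\phi_t-1=\vartheta_0e^{2\omega t}/(1-\alpha)$ for $t$. Rounding changes $2\omega t$ by $O(\omega)$, so
\[
2\omega\tau_\varepsilon=\log\frac{1-\alpha}{\vartheta_0}+\log\Bigl(\frac1{F^{-1}(\varepsilon)}-1\Bigr)+O(d^{-c}).
\]
The right side is $O(\log d)$, and $\omega=|b|\ell/(\eA hd)$. By item 1 we may replace $\ell$ by $\sqrt{\Delta_1}$, which gives \eqref{eq:sharp}. Finally, $F^{-1}(\varepsilon)\asymp\sqrt\varepsilon$, $\vartheta_0\asymp d^{-\chi}$, $\Psi_0\asymp1$ and $\eA hd\asymp d^{-\zeta_3}h^{1/3}$. These give \eqref{eq:law}.\qed

\section{Proof of the limiting spectral law}
Here $X_T\to\infty$ and $\xi\to0$. By \eqref{eq:J}, the empirical law of $J_j(T)^2/X_T^\alpha$ converges in probability to the law of $|z|^{-\alpha}$, where $z\sim N(0,1)$.

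By the Hoffman--Wielandt inequality for singular values, changing $W_T$ by a matrix of squared Frobenius norm $o(s^2X_T^\alpha d^2)$ does not affect the limit. By \eqref{eq:se} we may replace $W_T$ by $W_T^\circ$. We may also discard the rows with $a_rb<0$, whose total expected squared norm is at most $s^2hd$. The nonzero normalized eigenvalues are then those of $ZDZ^\top/d$. Here $Z$ is a standard Gaussian $(h/2)\times d$ matrix, independent of $D=\diag(J_j(T)^2/X_T^\alpha)$.

The Marchenko--Pastur theorem in the form of \cite{sb} says that the spectral distribution of such a matrix has a deterministic weak limit whenever $h/d$ has a positive limit and the empirical law of $D$ converges to a fixed probability law. No moment of that law is required. Applying it along almost surely convergent subsequences gives $\mathfrak m$.

For the tail, fix a small $x>0$. Apply Lemma~\ref{lem:gram} to $W_T^\circ/s$, with columns ordered by increasing $|\ws_j|$, $i=\lceil xd\rceil$ and $m=\lceil\sqrt x\,d\rceil$. Let $Q$ be the quantile function of $|z|$, so $Q(x)\sim\sqrt{\pi/2}\,x$ as $x\to0$. Since $L_++\mathcal E\le CJ_m^2$, with high probability
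\[
\frac{\lambda_i^\circ}{s^2X_T^\alpha}=\frac\varrho2\,Q(x)^{-\alpha}\bigl(1+O(x^{1/4}+x^{\alpha/2})\bigr).
\]
The upper $x$-quantile of $\mathfrak m$ is therefore asymptotic to $(\varrho/2)(\sqrt{\pi/2}\,x)^{-\alpha}$ as $x\to0$. Inverting this relation proves Theorem~\ref{thm:esd}.\qed

\section{Proof of the gradient-descent contrast}
The modified algorithm is \eqref{eq:upd} with $P\equiv1/\delta$. Step 1 of Appendix~\ref{app:denom} uses the preconditioner only through \eqref{eq:P}, so it still applies. Appendix~\ref{app:se} then applies with $\pi_{j,u}\equiv1$, and its third replacement has no error. Thus \eqref{eq:se} holds with
\[
W_t^\circ=\diag\bigl((1+a_r\sign(b)\omega)^t\bigr)W_0 .
\]
With high probability, $\|W_0W_0^\top/(s^2d)-I\|_{\mathrm{op}}=O(\sqrt{h/d})$. Hence $\lambda_i^\circ=s^2(1+\omega)^{2t}(1+O(d^{-c}))$ for all $i\le h/2$, and in particular for $i\le2k$. The transfer argument in Step 3 of Appendix~\ref{app:main} gives $\|p(t)-\one/k\|_1\le d^{-c}$. Lemma~\ref{lem:F} with $\phi=1$ proves Proposition~\ref{prop:gd}.\qed

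\section{Automatic lower drift in the conditional framework}\label{app:tele}
This appendix is independent of the rest of the paper. The lower bound in \cite[Theorem 8.1]{liu} rests on an additional ``no-teleportation'' hypothesis. The floor and mismatch conditions of \cite[Lemma 7.1]{liu} already give such a bound, with an error of the same form as in that lemma.

\begin{proposition}
Let $p$, $p'$ and $p^+=(1-\kappa)p+\kappa p'+e$ be probability vectors, with $\kappa\in(0,1)$. If $p_i\ge q_i/2$ for all $i$ and $\KL(p'\|q)\le\KL(p\|q)$, then
\[
\Psi(p^+)\ge\bigl(1-(6+\sqrt{2\nu})\kappa\bigr)\Psi(p)-\bigl(\|\log(p/q)\|_\infty+2\nu\bigr)\|e\|_1 .
\]
\end{proposition}
\begin{proof}
Let $D=\KL(p\|q)$. For $x\ge1/2$ we have $x\log x-x+1\ge(x-1)^2/(4x)$. With Jensen's inequality this gives
\[
\sum_ip_i'\log\frac{q_i}{p_i}\le\KL(p'\|q)+\log\sum_i\frac{q_i^2}{p_i}\le D+\sum_i\frac{(p_i-q_i)^2}{p_i}\le5D .
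\]
Therefore $\KL(p^+\|q)\ge\sum_ip_i^+\log(p_i/q_i)\ge(1-6\kappa)D-\|\log(p/q)\|_\infty\|e\|_1$. Pinsker's inequality gives $|p_1-p_1'|\le\sqrt{2D}$. By convexity, the penalty decreases by at most
\[
2\nu(p_1-\theta)_+\bigl(\kappa\sqrt{2D}+|e_1|\bigr)\le\sqrt{2\nu}\,\kappa\Psi(p)+2\nu\|e\|_1 .\qedhere
\]
\end{proof}

\section{Claim ledger}
\begin{itemize}[leftmargin=1.5em]
\item Proven under Assumption~\ref{ass:regime}: the denominator law and a closed state evolution for the discrete Adam iterates.
\item Proven in the regime of Theorem~\ref{thm:main}: the power law, the curve $t\mapsto\Psi_t$, and the sharp hitting time, together with the absence of onset for momentum gradient descent up to time $T$.
\item Proven at proportional width: a limiting spectral distribution with tail index $1/\alpha$, for every $\alpha>0$.
\item Not claimed: unit-variance initialization, odd activations, finite samples, fixed $\beta_2$, $\eA=0$, or behaviour after time $T$.
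\end{itemize}

\end{document}
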